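# Square-root convergence bounds for Schwarz preconditioning of nonsymmetric definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be coercive and bounded with respect to a symmetric positive definite matrix $A_0$, and let $\chi$ be the ratio of the two constants. Let $\kappa$ be the spectral equivalence ratio of additive Schwarz for $A_0$, and let $B$ be the nonsymmetric additive Schwarz preconditioner of $A$. The analysis of Ayuso de Dios, Barker and Vassilevski bounds the number of weighted GMRES iterations with $Z=BA_0^{-1}B^T$ by $O(\chi^{18}\kappa^4\log(1/\varepsilon))$. Under the same hypotheses, a polynomial preconditioner made of the same operations needs $O(\chi^2\sqrt\kappa\log(1/\varepsilon))$ of them in total. For $\kappa\ge4$ this is optimal in all three parameters, among methods whose iterates lie in the span generated by these operations.

Under one further assumption on the skew-symmetric parts, and with the other constants fixed, no inner iteration is needed. Weighted GMRES halves the residual in $O(\kappa)$ steps with $Z$, and in $O(\sqrt\kappa)$ steps with $B$ itself. We verify this assumption for the piecewise linear IIPG and NIPG discretizations of the Poisson problem on a convex polygon, with nested quasi-uniform meshes, subdomains aligned with the coarse mesh, and overlap $O(h)$. The unmodified Schwarz preconditioner then halves the residual in $O(\sqrt{H/h})$ steps.

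## 1. Introduction

The cost of solving a discretized elliptic problem by a Krylov method depends mainly on the preconditioner. For a symmetric positive definite (s.p.d.) matrix $A_0$ this dependence is well understood. If $\gamma_0B_0\le A_0\le\gamma_1B_0$ and $\kappa=\gamma_1/\gamma_0$, then conjugate gradients with preconditioner $B_0$ reduce the error by a fixed factor in $O(\sqrt\kappa)$ steps.

Much less is known when $A$ is nonsymmetric, even if it is coercive and bounded with respect to $A_0$ with constants $c_0$ and $c_1$. The additive Schwarz preconditioner $B$ of $A$ is then nonsymmetric too. For nonsymmetric discontinuous Galerkin methods, Antonietti and Ayuso [1] found that it fails the positivity condition of the GMRES theory in [9], although it works well in practice.

Ayuso de Dios, Barker and Vassilevski [3] therefore introduced the s.p.d. preconditioners $Z=BA_0^{-1}B^T$ and $W=2(B^{-1}+B^{-T})^{-1}$. With $\chi=c_1/c_0$, their main theorem [3, Theorem 3.1] guarantees a fixed reduction of the residual after $O(\chi^{18}\kappa^4)$ steps with $Z$. (The constants printed there need a correction, explained after Lemma 3.1.) In this paper we ask when the symmetric count $\sqrt\kappa$ can be recovered.

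We first keep the hypotheses of [3] and the operations that make up $Z^{-1}$. We arrange these operations into an s.p.d. preconditioner for which the total cost is $O(\chi^2\sqrt\kappa\log(1/\varepsilon))$ (Theorem 3.1). We then prove a matching lower bound for $\kappa\ge4$ (Theorem 3.2). It applies to every method that forms linear combinations of products with $A$, $A^T$, $A_0$ and the nonsymmetric subdomain solves. This includes the combined preconditioners of [3].

We then return to the preconditioners $Z$, $W$ and $B$ themselves. Under an additional assumption (H1), the count is $O(\kappa)$ for $Z$ and $O(\sqrt\kappa)$ for $W$ and $B$ (Theorem 4.1). We verify (H1) for the discretization that motivated [3], on convex polygons and under the mesh assumptions of Section 5. There the bound for $Z$ falls from $(H/h)^4$ to $H/h$, and the bound for $B$ is $\sqrt{H/h}$ (Theorem 5.1). The penalty only has to make the method coercive, and $H$ need not be small.

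The closest earlier estimates are based on the field of values; see Starke [19], Spillane [17], and Spillane and Szyld [18]. Combined with Lemma 3.1 below, the estimate of Beckermann, Goreinov and Tyrtyshnikov [5] gives $O(\chi^5\kappa^2)$ steps for $Z$ and $O(\chi^3\kappa)$ for $W$. Enclosing the spectrum in a sector cannot give the square root. Indeed, Chen et al. [7] show that for normal matrices whose spectrum omits a sector of fixed angle $\alpha<2\pi$, the sharp exponent is $\pi/\alpha>1/2$. Earlier GMRES bounds for nonsymmetric Schwarz operators treat a skew part that is of lower order [6] or that vanishes with $h$ [14]. Neither holds for the methods of Section 5. Solvers for those methods based on a different splitting are analyzed in [4].

Several of our tools are classical. Theorem 3.1 combines Chebyshev polynomial preconditioning [2] with [5]; what is new in Section 3 is that this combination is optimal. The lower bound applies a Bernstein–Walsh argument for rational functions [20] to a new example. A square-root gain at a cusp of the spectrum is known for normal matrices, see for instance [13], and Lemma 4.2 constructs fast decreasing polynomials in the spirit of [11]. We do not verify (H1) for the convection–diffusion example of [3].

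Section 2 fixes the notation. Section 3 contains the upper and lower bounds under the original hypotheses. Section 4 analyzes $Z$, $W$ and $B$ under (H1), and Section 5 treats the application.

## 2. Problem formulation and basic notation

We consider $Ax=b$ with $A\in\mathbb R^{n\times n}$. For an s.p.d. matrix $Q$ we write $\|v\|_Q^2=v^*Qv$, and we use the same symbol for the induced matrix norm. The following hypothesis is that of [3].

**Assumption (H0).** *The pair $(A,A_0)$, with $A_0$ s.p.d., satisfies (H0) with positive constants $(c_0,c_1)$ if*
$$v^TAv\ge c_0\|v\|_{A_0}^2,\qquad w^TAv\le c_1\|v\|_{A_0}\|w\|_{A_0}\qquad\text{for all }v,w\in\mathbb R^n .$$

For complex vectors the same bounds hold for $\operatorname{Re}v^*Av$ and $|w^*Av|$. They imply
$$c_0\|v\|_{A_0}\le\|Av\|_{A_0^{-1}}\le c_1\|v\|_{A_0}.\tag{2.1}$$

Let $I_0$ be the coarse interpolation matrix, and let $I_1,\dots,I_{N_s}$ be the extensions by zero from the subdomains. With $A_k=I_k^TAI_k$ and $A_k^{(0)}=I_k^TA_0I_k$, set
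$$B^{-1}=\sum_{k=0}^{N_s}I_kA_k^{-1}I_k^T,\qquad B_0^{-1}=\sum_{k=0}^{N_s}I_k(A_k^{(0)})^{-1}I_k^T,$$
$$Z^{-1}=B^{-T}A_0B^{-1},\qquad W^{-1}=\tfrac12(B^{-1}+B^{-T}).$$
In expressions indexed by $k$, the case $k=0$ refers to the coarse matrix $I_0^TAI_0$. The symbol $A_0$ on its own always denotes the s.p.d. matrix in (H0). As in [3], we assume
$$\gamma_0B_0\le A_0\le\gamma_1B_0,\tag{2.2}$$
and we put $\chi=c_1/c_0$ and $\kappa=\gamma_1/\gamma_0$. Without loss of generality $\kappa>1$. Since $B_0^{-1}A_0$ is a sum of $A_0$-orthogonal projections, $\gamma_1\ge1$ and hence $\gamma_0\ge1/\kappa$.

By *GMRES with preconditioner $M$ in the $Q$-norm* we mean the method whose residuals satisfy
$$\|r_m\|_Q=\min\{\|p(AM^{-1})r_0\|_Q:\ \deg p\le m,\ p(0)=1\}.$$
Note that $\|r\|_{Z^{-1}}=\|B^{-1}r\|_{A_0}$. Thus the choice $M=B$, $Q=Z^{-1}$ is ordinary left-preconditioned GMRES in the energy inner product.

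## 3. An abstract result

We begin with the relations between the preconditioners. Set $\lambda_-=\gamma_0c_0/c_1^2$ and $\lambda_+=\gamma_1/c_0$, so that $\lambda_+/\lambda_-=\chi^2\kappa$.

**Lemma 3.1.** *Assume (H0) and (2.2). Then $(B,B_0)$ satisfies (H0) with constants $(c_0^3/c_1^2,\,c_1^2/c_0)$, and*
$$\frac{c_0}{c_1^2}\|r\|_{B_0^{-1}}^2\le\|r\|_{W^{-1}}^2\le\|r\|_{A_0^{-1}}\|r\|_{Z^{-1}},\tag{3.1}$$
$$\lambda_-A_0^{-1}\le W^{-1}\le\lambda_+A_0^{-1},\qquad \lambda_-^2A_0^{-1}\le Z^{-1}\le\lambda_+^2A_0^{-1}.\tag{3.2}$$

*Proof.* The first part follows [3]. For $r=Av$ we have $r^TA^{-1}r=v^TAv$. By (2.1), the pair $(A^{-1},A_0^{-1})$ therefore satisfies (H0) with constants $(c_0/c_1^2,1/c_0)$. Applying this to each pair $(A_k,A_k^{(0)})$ and summing shows that $(B^{-1},B_0^{-1})$ satisfies (H0) with these same constants. One more inversion gives the first claim.

Since $\|r\|_{W^{-1}}^2=\operatorname{Re}r^*B^{-1}r$, we obtain (3.1) and, by (2.2), the bounds for $W$. The lower bound for $Z^{-1}$ follows from that for $W^{-1}$ and (3.1). Finally,
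$$\|B^{-1}r\|_{A_0}\le\gamma_1^{1/2}c_0^{-1}\|r\|_{B_0^{-1}}\le\lambda_+\|r\|_{A_0^{-1}}.\qquad\square$$

Theorem 3.1 of [3] states that $(A,Z)$ satisfies (H0) with constants $(\alpha_0,\alpha_1)$, and deduces the convergence factor $(1-\alpha_0^2/\alpha_1^2)^{1/2}$. Its proof uses the (H0) constants $\beta_0,\beta_1$ of $(B,A_0)$, whose ratio is $\chi^4\kappa$, at a point where their squares are required. The case $A=A_0$, in which $Z^{-1}A=(B_0^{-1}A_0)^2$, shows that the square cannot be dropped. With this correction $\alpha_1/\alpha_0=\chi^9\kappa^2$, which gives the count quoted in the introduction.

### 3.1. A polynomial s.p.d. preconditioner

Let $\nu=\lceil\chi\sqrt\kappa\,\rceil$. Let $1-tq(t)$ be the Chebyshev polynomial of degree $\nu$ for the interval $[\lambda_-,\lambda_+]$, normalized at $t=0$. Define
$$Z_*^{-1}=q(W^{-1}A_0)\,W^{-1}.$$
One action of $Z_*^{-1}$ takes at most $\nu$ actions of each of $B^{-1}$, $B^{-T}$ and $A_0$. It requires knowledge of the bounds $\lambda_\pm$.

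**Theorem 3.1.** *Assume (H0) and (2.2). Then $Z_*$ is s.p.d., and $(A,Z_*)$ satisfies (H0) with constants $(\frac23c_0,\frac43c_1)$. GMRES with preconditioner $Z_*$ in the $Z_*^{-1}$-norm satisfies*
$$\|r_m\|_{Z_*^{-1}}\le10\,e^{-m/(4\chi)}\|r_0\|_{Z_*^{-1}}.$$
*Hence a relative residual $\varepsilon\le1/2$ is reached with $O(\chi^2\sqrt\kappa\log(1/\varepsilon))$ actions of $A$, $A_0$, $B^{-1}$ and $B^{-T}$. The implied constant is absolute.*

*Proof.* On $[\lambda_-,\lambda_+]$ we have
$$|1-tq(t)|\le2\Big(\frac{\chi\sqrt\kappa-1}{\chi\sqrt\kappa+1}\Big)^{\nu}\le2e^{-2}<\frac13 .$$
The matrix $Z_*^{-1}$ is symmetric, and by (3.2) the eigenvalues of $Z_*^{-1}A_0$ lie in $[\frac23,\frac43]$. This proves the first two claims.

We now use [5, Theorem 2.1]. If a matrix $Y$ has positive definite symmetric part $Y_s$ and $\cos\beta=\lambda_{\min}(Y_s)/\|Y\|_2$, then the $m$-th relative GMRES residual for $Y$ is at most
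$$(2+2/\sqrt3)(2+\gamma)\gamma^m,\qquad \gamma=2\sin\frac{\beta}{4-2\beta/\pi}.$$
For $Y=Z_*^{-1/2}AZ_*^{-1/2}$ we have $\cos\beta\ge1/(2\chi)$, so $\beta\le\frac\pi2-\frac1{2\chi}$. Hence
$$\gamma\le2\sin\Big(\frac\pi6-\frac1{6\chi}\Big)\le1-\frac{\sqrt3}{6\chi}\le e^{-1/(4\chi)},$$
and the prefactor is less than $10$. $\square$

If the symmetric subdomain problems can also be solved, we may replace $W$ by $B_0$ and $[\lambda_-,\lambda_+]$ by $[\gamma_0,\gamma_1]$. Then $\nu=\lceil\sqrt\kappa\,\rceil$ suffices, and the same proof gives the cost $O(\chi\sqrt\kappa\log(1/\varepsilon))$.

### 3.2. A matching lower bound

Let $\mathcal K_m(b)$ be the span of the vectors $Fb$, where $F$ is a product of at most $m$ matrices from the list
$$A,\quad A^T,\quad A_0,\quad I_kA_k^{-1}I_k^T,\quad I_kA_k^{-T}I_k^T\qquad(0\le k\le N_s).\tag{3.3}$$
Define $\mathcal K_m^+(b)$ in the same way, with the matrices $I_k(A_k^{(0)})^{-1}I_k^T$ added to the list.

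Starting from $x_0=0$, the $j$-th iterate of GMRES with $B$, $W$ or $Z$ lies in $\mathcal K_{4j}(b)$. So does the $j$-th iterate of each combined method in [3]. The $j$-th iterate in Theorem 3.1 lies in $\mathcal K_{2\nu j}(b)$.

**Theorem 3.2.** *Let $\chi\ge1$, $\kappa\ge4$ and $m\ge0$, and let $Q$ stand for one of $I$, $A_0^{-1}$, $W^{-1}$, $Z^{-1}$, $Z_*^{-1}$. There are matrices $A$, $A_0$, a decomposition with two disjoint subdomains, and a vector $b\neq0$, all depending on these data, such that (H0) and (2.2) hold with ratios $\chi$ and $\kappa$, and*
$$\|b-Ax\|_Q\ge\exp\Big(-\frac{16(m+1)}{\chi^2\sqrt\kappa}\Big)\|b\|_Q\qquad\text{for all }x\in\mathcal K_m(b).$$
*The same holds for $\mathcal K_m^+(b)$ with the factor $\exp\big(-24(m+1)/(\chi\sqrt\kappa)\big)$.*

*Proof.* We construct a complex example. Identifying $\mathbb C$ with $\mathbb R^2$ turns it into a real one, in which transposes correspond to conjugate transposes.

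*The blocks.* Choose $\theta\in[0,\pi/2)$ with $\cos\theta=1/\chi$. The points $t_\pm=ie^{\mp i\theta}$ have modulus one and imaginary part $1/\chi$. Put
$$G_\pm=\frac12\begin{pmatrix}\kappa+1&\pm(\kappa-1)\\ \pm(\kappa-1)&\kappa+1\end{pmatrix},\qquad \sigma(t)=\frac1{(t-t_+)(t-\bar t_+)},$$
$$A(t)=\sigma(t)\big(t^2e^{i\theta}G_++e^{-i\theta}G_-\big),\qquad A_0(t)=\sigma(t)\big(t^2G_++G_-\big).$$
The matrices $G_\pm$ have eigenvalues $1$ and $\kappa$, and $\sigma>0$ on $\mathbb R$. For real $t$, the pair $(A(t),A_0(t))$ therefore satisfies (H0) with constants $(\cos\theta,1)$.

Take the two coordinates as the two subdomains. The diagonal of $A_0(t)$ is $\frac{\kappa+1}2\sigma(t)(t^2+1)I$, so (2.2) holds with $\gamma_0=2/(\kappa+1)$ and $\gamma_1=2\kappa/(\kappa+1)$.

The example will be a direct sum of such blocks over finitely many real nodes $t_j$. To provide a coarse space, we append one uncoupled unknown on which $A=A_0=1$ and $b=0$. It spans the coarse space and plays no further role.

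*Their poles.* On a block, each matrix in (3.3) is a rational function of $t$ that is bounded at infinity. For $A$, $A^T$ and $A_0$, the only possible pole in the closed upper half-plane is a simple pole at $t_+$. The diagonal entries of $A(t)$ equal $\frac{\kappa+1}2\sigma(t)e^{i\theta}(t^2-t_+^2)$. Since $\bar t_+=-t_-$, the subdomain solves and their adjoints are constant multiples of
$$\frac{t-\bar t_+}{t+t_+}\qquad\text{and}\qquad\frac{t-t_+}{t-t_-}.$$
Define
$$\Theta(t)=\frac{t-t_+}{t-\bar t_+}\cdot\frac{t-t_-}{t-\bar t_-}.$$
Then $|\Theta|=1$ on $\mathbb R$. If $F(t)$ is a linear combination of products of at most $m$ factors from (3.3), then $\Theta^mF$ is bounded and analytic on the closed upper half-plane.

*A point where the residual cannot change.* Let $\mathbf e=(1,1)^T/\sqrt2$ and $t_*=t_+/\sqrt\kappa$. The row vector
$$\mathbf e^TA(t)=\sigma(t)(\kappa t^2e^{i\theta}+e^{-i\theta})\,\mathbf e^T$$
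vanishes at $t_*$, and $F$ has no pole there. Hence $f(t)=1-\mathbf e^TA(t)F(t)\mathbf e$ satisfies $f(t_*)=1$.

As $F$ varies, the functions $g=\Theta^{m+1}f$ lie in a finite-dimensional space of bounded analytic functions. By the Poisson formula, $g(t_*)$ is the mean of $g$ with respect to a fixed probability measure on $\mathbb R$. The mean of a function with values in a finite-dimensional space lies in the convex hull of its range. So there are finitely many real nodes $t_j$, and weights $\mu_j>0$ with sum one, such that
$$g(t_*)=\sum_j\mu_jg(t_j)\qquad\text{for all these }g.$$

*The right-hand side.* Use these nodes in the direct sum. The matrix $Q$ is block diagonal, and its $j$-th block has $\mathbf e$ as an eigenvector, with some eigenvalue $q_j>0$. Let $b$ have blocks $(\mu_j/q_j)^{1/2}\mathbf e$. Then $\|b\|_Q=1$, and for $x\in\mathcal K_m(b)$,
$$\|b-Ax\|_Q^2\ge\sum_j\mu_j|f(t_j)|^2\ge\Big|\sum_j\mu_jg(t_j)\Big|^2=|\Theta(t_*)|^{2(m+1)}.$$
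Since $|t_*|\le\frac12$, every $\zeta$ with $|\zeta|=1$ and $\operatorname{Im}\zeta>0$ satisfies
$$\Big|\frac{t_*-\bar\zeta}{t_*-\zeta}\Big|^2=1+\frac{4\operatorname{Im}t_*\operatorname{Im}\zeta}{|t_*-\zeta|^2}\le\exp\Big(\frac{16\operatorname{Im}\zeta}{\chi\sqrt\kappa}\Big).$$
Taking $\zeta=t_\pm$ proves the first assertion.

The symmetric subdomain solves are constant multiples of $1/(\sigma(t)(t^2+1))$, which adds a simple pole at $i$. We multiply $\Theta$ by $(t-i)/(t+i)$ and repeat the argument, now also using $\zeta=i$. This proves the second assertion. $\square$

Thus, in the worst case, a relative residual $\varepsilon$ requires $m+1\ge\frac1{16}\chi^2\sqrt\kappa\log(1/\varepsilon)$. Theorem 3.1 is optimal in this class up to an absolute constant, and so is its variant with symmetric subdomain solves.

## 4. The preconditioners $Z$, $W$ and $B$

We now give a condition under which neither an inner iteration nor spectral bounds are needed. It asks the skew-symmetric parts to be relatively small only on the vectors that the Schwarz method treats poorly.

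**Assumption (H1).** *There are $L\ge0$ and $s\in(0,1]$ such that, for all $u\in\mathbb C^n$,*
$$|\operatorname{Im}u^*Au|\le L\,\|u\|_{A_0}^{2-s}\,\|Au\|_{B_0^{-1}}^{s},\tag{4.1}$$
$$|\operatorname{Im}u^*Bu|\le L\,\|u\|_{B_0}^{2-s}\,\|u\|_{A_0}^{s}.\tag{4.2}$$

### 4.1. Construction of a residual polynomial

To treat the three preconditioners together, consider a pair $(M,M_0)$ and numbers $0<\lambda\le1\le\Lambda$ such that:

* **(a)** $(A,A_0)$ and $(M,M_0)$ satisfy (H0) with constants $(1/\Lambda,\Lambda)$;
* **(b)** $\lambda M_0\le A_0\le\Lambda M_0$;
* **(c)** (4.1) and (4.2) hold with $(M,M_0,\Lambda)$ in place of $(B,B_0,L)$.

In this subsection $T=AM^{-1}$ and $\|\cdot\|=\|\cdot\|_{A_0^{-1}}$, and all constants depend only on $\Lambda$ and $s$. Put $\theta=\arccos\Lambda^{-2}$ and $\varphi=\theta+\pi/2$, so that $2\theta<\varphi<\pi$. The first lemma confines the spectrum of $T$ to a region with a cusp at the origin.

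**Lemma 4.1.** *We have $\|T\|\le\Lambda^3$ and $\|T^{-1}\|\le\Lambda^2/\lambda$. There are constants $L_1$ and $C$ such that, if $z=\rho e^{\pm i\psi}$ with $\rho>0$ and $\min\{\varphi,L_1\rho^{s/2}\}\le\psi\le\pi$, then*
$$\|(T-z)^{-1}\|\le C\rho^{-1}\psi^{-1/s}.$$

*Proof.* The first two bounds follow from (b) and from (2.1) for the two pairs.

Let $\|u\|_{A_0}=1$ and $g=(A-zM)u$. We claim that $\|g\|\ge\delta\psi^{1/s}$, provided $\delta$ is small and $L_1$ is large. Suppose not. In what follows, $C$ is independent of $\delta$ and $L_1$.

Set $\alpha=u^*Au$ and $\mu=u^*Mu$. Their arguments lie in $[-\theta,\theta]$, and $1/\Lambda\le|\alpha|\le\Lambda$. Moreover $|\alpha-z\mu|\le\|g\|\le C\delta\psi$. For small $\delta$ this gives
$$C^{-1}\le\rho\|u\|_{M_0}^2\le C,\qquad \psi\le|\arg\alpha|+|\arg\mu|+C\delta\psi.\tag{4.3}$$
If $\psi\ge\varphi$, the second inequality contradicts $\varphi>2\theta$ for small $\delta$.

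Otherwise $\rho^{s/2}\le\psi/L_1$. From $Au=g+zMu$ and (4.3),
$$\|Au\|_{M_0^{-1}}\le C(\delta\psi^{1/s}+\rho^{1/2}).$$
Condition (c) now yields
$$|\arg\alpha|\le C(\delta^s\psi+\rho^{s/2}),\qquad|\arg\mu|\le C\|u\|_{M_0}^{-s}\le C\rho^{s/2}.$$
By (4.3), $\psi\le C(\delta^s+1/L_1)\psi$. This is false for small $\delta$ and large $L_1$, so the claim holds.

Thus $A-zM$ is invertible. For any $g$, with $u=(A-zM)^{-1}g$, we have $(T-z)^{-1}g=Mu=(Au-g)/z$. The claim and (2.1) give the resolvent bound. $\square$

Let $\rho_1=\lambda/(2\Lambda^2)$ and $R=2\Lambda^3$. For $N=2^J$ with $N\sqrt{\rho_1}\ge8$, define
$$\psi_N(\rho)=\min\Big\{\varphi,\ L_1\rho^{s/2}+\frac1{N\sqrt\rho}\Big\},\qquad\Sigma_N=\{\rho e^{i\psi}:\rho_1\le\rho\le R,\ |\psi|\le\psi_N(\rho)\}.$$

**Lemma 4.2.** *Let $k=\lceil1/s\rceil$. There is a real polynomial $p$ with $p(0)=1$ and $\deg p\le CN$ such that $|p(z)|\le C(N^2|z|)^{-k}$ on $\Sigma_N$.*

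*Proof.* Write $z=\sin^2w$. The function
$$F_j(z)=\Big(\frac{\sin(2^jw)}{2^j\sin w}\Big)^2$$
is a real polynomial in $z$ of degree $2^j-1$, with $F_j(0)=1$. The quotient in parentheses is an average of exponentials $e^{ilw}$ with $|l|<2^j$. Also $|\sin\zeta|\le e^{|\operatorname{Im}\zeta|}$. Hence
$$|F_j(z)|\le e^{2^{j+1}|\operatorname{Im}w|}\min\{1,4^{-j}/|z|\}.\tag{4.4}$$
Set
$$p_1=F_J^{\,k}\prod_{j=1}^JF_j^{\,k_j},\qquad k_j=\lceil N2^{-j(1+s/2)}\rceil.$$
Then $k2^J+\sum_jk_j2^j\le CN$, and in particular $\deg p_1\le CN$.

Let $z\in\Sigma_N$ with $\rho=|z|\le\frac14$, and take $w=\arcsin\sqrt z$. Then
$$|\operatorname{Im}w|\le C|\operatorname{Im}\sqrt z|\le C(\rho^{1/2+s/2}+1/N).$$
There is an index $j\in\{1,\dots,J\}$ with $2\le2^j\sqrt\rho<4$. For this index the minimum in (4.4) is at most $\frac14$, and $k_j\ge cN\rho^{1/2+s/4}$. Therefore
$$|p_1(z)|\le(N^2\rho)^{-k}\exp\big(C+CN\rho^{1/2+s/2}-cN\rho^{1/2+s/4}\big).$$
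Fix a constant $\rho_0\le\frac14$ so small that $L_1\rho_0^{s/2}\le\frac12$ and that the last two terms in the exponent have a nonpositive sum for $\rho\le\rho_0$. Then $p_1$ obeys the required bound for $|z|\le\rho_0$. For $\rho_0\le|z|\le R$, the quantity $|\operatorname{Im}w|$ is bounded, and (4.4) gives $|p_1(z)|\le(N^2|z|)^{-k}e^{CN}$.

It remains to remove the factor $e^{CN}$. The set $\Sigma_N$ is contained in $E_1\cup E_2$, where
$$E_1=\{|z|\le\rho_0,\ |\arg z|\le\pi/4\},\qquad E_2=\{\rho_0\le|z|\le R,\ |\arg z|\le\varphi\}.$$
With $t=\rho_0/3$, we have $|t/(t+z)|\le t/(t+|z|/\sqrt2)$ on $E_1$ and $|t/(t+z)|\le\frac12$ on $E_2$. So $|t/(t+z)|\le1-2c|z|$ on $E_1\cup E_2$, for some $c>0$.

By Runge's theorem, some polynomial $g$ approximates $1/(t+z)$ to within $c$ on the sector $\{|z|\le R,\ |\arg z|\le\varphi\}$. By symmetry we may take $g$ real. Then $p_2(z)=1-zg(z)$ depends only on $\Lambda$ and $s$, and $|p_2(z)|\le1-c|z|$ on $E_1\cup E_2$. We take $p=p_1p_2^{\,C'N}$ with a sufficiently large integer constant $C'$. $\square$

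**Lemma 4.3.** *There is a real polynomial $p$ with $p(0)=1$ and $\deg p\le C\lambda^{-1/2}$ such that $\|p(T)\|\le1/(2\Lambda^2)$.*

*Proof.* By Lemma 4.1, the spectrum of $T$ lies in the interior of $\Sigma_N$. On the two circular arcs of $\partial\Sigma_N$, a Neumann series gives $\|(T-z)^{-1}\|\le2/|z|$.

On the two curves $z=\rho e^{\pm i\psi_N(\rho)}$ we have $|\rho\psi_N'(\rho)|\le\varphi$, so $|dz|\le C\,d\rho$. There $\psi_N(\rho)\ge1/(N\sqrt\rho)$, so the resolvent has norm at most $C\rho^{-1}(N\sqrt\rho)^{1/s}$.

Since $2k-1/s\ge1$, the Cauchy integral formula for the polynomial of Lemma 4.2 gives
$$\|p(T)\|\le\frac C{N\sqrt{\rho_1}}+C\int_{\rho_1}^R\frac1{N\sqrt\rho}\,\frac{d\rho}\rho\le\frac {C''}{N\sqrt{\rho_1}}.$$
Choose the smallest admissible $N$ for which the right-hand side is at most $1/(2\Lambda^2)$. Then $N\le C\lambda^{-1/2}$. $\square$

### 4.2. Convergence

**Theorem 4.1.** *Assume (H0), (2.2) and (H1). There are positive integers*
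$$m_B,\ m_W\le C\sqrt\kappa,\qquad m_Z\le C\kappa,$$
*where $C$ depends only on $c_0,c_1,\gamma_1,L,s$, with the following property. For $M\in\{B,W,Z\}$, GMRES with preconditioner $M$ in the $Q$-norm satisfies*
$$\|r_m\|_Q\le2^{-\lfloor m/m_M\rfloor}\|r_0\|_Q.\tag{4.5}$$
*Here $Q=A_0^{-1}$ is allowed in all three cases, $Q=Z^{-1}$ for $M=B$ and $M=Z$, and $Q=W^{-1}$ for $M=W$. The bound persists if GMRES is restarted every $m_M$ steps. For unrestarted GMRES in the Euclidean norm, it holds with the additional factor $\operatorname{cond}(A_0)^{1/2}$.*

*Proof.* By Lemma 3.1 and $\gamma_0\ge1/\kappa$, conditions (a)–(c) hold in the following three cases, with $\Lambda$ and $c>0$ depending only on the stated parameters.

* For $(M,M_0)=(B,B_0)$ they hold with $\lambda=1/\kappa$.
* For $M=M_0=W$ they hold with $\lambda=c/\kappa$. The analogue of (4.2) is trivial, and that of (4.1) follows from (3.1).
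* For $M=M_0=Z$ they hold with $\lambda=c/\kappa^2$ and with $s/2$ in place of $s$. Again (4.2) is trivial, and (3.1) gives $\|Au\|_{B_0^{-1}}^2\le C\|u\|_{A_0}\|Au\|_{Z^{-1}}$.

Let $P=p(AM^{-1})$, with $p$ from Lemma 4.3, and let $m_M=\deg p$. Set $\widetilde P=M^{-1}PM=A^{-1}PA$. By Lemma 4.3 and (2.1),
$$\|P\|_{A_0^{-1}}\le\tfrac12,\qquad\|\widetilde P\|_{A_0}\le\Lambda^2\|P\|_{A_0^{-1}}\le\tfrac12 .$$
For $M=B$, the second bound says that $\|P\|_{Z^{-1}}\le\frac12$.

If $M$ is s.p.d., the adjoint of $P$ in the $M^{-1}$ inner product is $\widetilde P^T$. Thus $\|P\|_{M^{-1}}^2$ is the spectral radius of $\widetilde P^TP$, which is at most
$$\|\widetilde P^T\|_{A_0^{-1}}\|P\|_{A_0^{-1}}=\|\widetilde P\|_{A_0}\|P\|_{A_0^{-1}}\le\tfrac14 .$$

So $\|P\|_Q\le\frac12$ in every stated case. Comparing GMRES with $p^{\lfloor m/m_M\rfloor}$, or with $p$ in each restart cycle, proves (4.5). The Euclidean bound follows by equivalence of norms. $\square$

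The exponents of $\kappa$ cannot be lowered under these hypotheses. For $\chi=1$, the example of Theorem 3.2 satisfies (H1) with $L=0$, and this settles $B$ and $W$. In the same family $AZ^{-1}=(A_0B_0^{-1})^2$, and eigenvalues can be placed anywhere in $[\gamma_0^2,\gamma_1^2)$. The classical Chebyshev lower bound then gives order $\kappa$ for $Z$.

## 5. Application to discontinuous Galerkin discretizations

Let $\Omega\subset\mathbb R^2$ be a convex polygon. Let $\mathcal T_H$ and its refinement $\mathcal T_h$ be conforming, shape-regular and quasi-uniform triangulations, with maximal diameters $H$ and $h$. Let $V_H\subset V_h$ be the spaces of discontinuous piecewise linear functions on them. We allow complex values and identify functions with their coefficient vectors.

With the usual averages $\{\cdot\}$ and jumps $[\cdot]$ on the interior and boundary edges $e$ of $\mathcal T_h$, the Dirichlet problem for $-\Delta$ is discretized by
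$$v^*Au=a(u,v)=(\nabla_hu,\nabla_hv)+\sum_e\int_e\Big(-\{\nabla u\}\cdot[\bar v]+\tau\,[u]\cdot\{\nabla\bar v\}+\frac\eta{|e|}[u]\cdot[\bar v]\Big).$$
The choice $\tau=0$ is the IIPG method used in [3], and $\tau=1$ is the NIPG method. The matrix $A_0$ is defined by
$$\|v\|_{A_0}^2=\|\nabla_hv\|^2+\eta|v|_J^2,\qquad|v|_J^2=\sum_e|e|^{-1}\|[v]\|_{L^2(e)}^2.$$
Unmarked norms of functions are $L^2(\Omega)$ norms. We fix $\eta>0$ such that (H0) holds uniformly in $h$. This is the case for every $\eta>0$ if $\tau=1$, and for $\eta$ above a fixed threshold if $\tau=0$ [15]. The inverse trace inequality gives
$$|\operatorname{Im}a(v,v)|\lesssim\|\nabla_hv\|\,|v|_J.\tag{5.1}$$

Partition $\Omega$ into subdomains $\omega_k$ that are unions of coarse triangles. Fix $\ell\ge0$, and let $\Omega_k\supset\omega_k$ be a union of fine triangles all of whose points lie within distance $\ell h$ of $\omega_k$. Let $V_k$ consist of the functions in $V_h$ supported in $\Omega_k$, and let $V_0=V_H$. The subdomain and coarse matrices are the Galerkin ones of Section 2. This covers the nonoverlapping method as well as the overlap of size $h$ used in [3].

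Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\Omega$, $\eta$, $\ell$, $c_0$ and the mesh regularity. Let $\Gamma$ be the union of the coarse edges that separate two different subdomains $\omega_k$. We write $\|v\|_\Gamma^2$ for the sum of the squared $L^2(\Gamma)$ norms of both traces of $v$. Then
$$\sum_k\|v1_{\omega_k}\|_{A_0}^2\lesssim\|v\|_{A_0}^2+h^{-1}\|v\|_\Gamma^2.\tag{5.2}$$

For each $u\in V_h$ there is a continuous $u_H\in V_H$, vanishing on $\partial\Omega$, with
$$\|\nabla u_H\|^2+H^{-1}\|u-u_H\|_\Gamma^2\lesssim\|u\|_{A_0}^2.\tag{5.3}$$
Indeed, nodal averaging [12] gives $\tilde u\in V_h\cap H_0^1(\Omega)$ with $\|\nabla_h(u-\tilde u)\|+h^{-1}\|u-\tilde u\|\lesssim|u|_J$. Its Scott–Zhang interpolant [16] satisfies $\|\nabla u_H\|+H^{-1}\|\tilde u-u_H\|\lesssim\|\nabla\tilde u\|$. Trace inequalities on the fine and coarse triangles then yield (5.3).

### 5.1. The skew part of $A$

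The spectral equivalence in the next lemma is known [10, 1].

**Lemma 5.1.** *Estimate (2.2) holds with $\gamma_1\lesssim1$ and $\gamma_0\gtrsim h/H$. Estimate (4.1) holds with $s=\frac12$ and $L\lesssim1$.*

*Proof.* Recall that $\|u\|_{B_0}^2$ is the minimum of $\sum_{k\ge0}\|v_k\|_{A_0}^2$ over all splittings $u=\sum_kv_k$ with $v_k\in V_k$. Each fine triangle lies in a bounded number of the $\Omega_k$, so $\gamma_1\lesssim1$. The splitting $u=u_H+\sum_k(u-u_H)1_{\omega_k}$, together with (5.2) and (5.3), gives $\gamma_0\gtrsim h/H$.

Given $u\in V_h$, define $f\in V_h$ by $(f,v)=a(u,v)$ for all $v\in V_h$. Then $u$ is the discrete approximation of the solution $U\in H_0^1(\Omega)$ of $-\Delta U=f$. The energy error estimate [15] and the convexity of $\Omega$ give
$$|u|_J=|u-U|_J\lesssim h\|U\|_{H^2}\lesssim h\|f\|.$$
The splitting $f=\sum_kf1_{\omega_k}$ and inverse inequalities give $\|f\|_{B_0}\lesssim h^{-1}\|f\|$. Since $\|f\|^2=a(u,f)\le\|Au\|_{B_0^{-1}}\|f\|_{B_0}$, we conclude that $|u|_J\lesssim\|Au\|_{B_0^{-1}}$. We also have $|u|_J\lesssim\|u\|_{A_0}$. Inserting the geometric mean of these two bounds into (5.1) proves (4.1). $\square$

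### 5.2. The skew part of $B$

Fix $u\in V_h$, and write $X=\|u\|_{A_0}$ and $Y=\|u\|_{B_0}$. By Lemma 5.1,
$$X\lesssim Y,\qquad(h/H)\,Y^2\lesssim X^2.\tag{5.4}$$
Our aim is the estimate $|\operatorname{Im}u^*Bu|\lesssim X^{1/2}Y^{3/2}$. If $H/h$ is bounded, it follows from (5.4) and $|u^*Bu|\lesssim Y^2$. We therefore assume in this subsection that $H/h$ exceeds a sufficiently large constant.

Let $u_k=I_kA_k^{-1}I_k^TBu\in V_k$. Then
$$u=\sum_{k\ge0}u_k,\qquad a(u_k,v)=v^*Bu\quad(v\in V_k),\qquad u^*Bu=\sum_{k\ge0}a(u_k,u_k).\tag{5.5}$$
By coercivity and Lemma 3.1, $\sum_k\|u_k\|_{A_0}^2\lesssim Y^2$. We put $w=u-u_0=\sum_{k\ge1}u_k$.

We use two local facts, valid for each fixed $C_0$.

**(O)** *Let $D$ be $\Omega$ or a coarse triangle, and let $v\in V_h$. The squared oscillation of $v$ on the part of $D$ within distance $C_0h$ of a point $x$ is bounded by a constant times*
$$\sum_K\|\nabla v\|_{L^2(K)}^2+\sum_e|e|^{-1}\|[v]\|_{L^2(e)}^2.$$
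*The sums run over the fine triangles in $D$ and the fine edges interior to $D$ that lie within $O(h)$ of $x$.*

Since $D$ is convex, any two of the triangles concerned are joined in $D$ by a chain of $O(1)$ triangles with common edges. Scaling on each triangle and edge of the chain proves (O).

**(P)** *For $k\ge1$ and $v\in V_k$,*
$$\sum_{\operatorname{dist}(K,\Gamma)\le C_0h}\|v\|_{L^\infty(K)}^2\lesssim\|v\|_{A_0}^2.$$

Each edge of $\Gamma$ borders a coarse triangle that is not part of $\omega_k$. Moving a distance $O(h)$ towards the incenter of that triangle, we reach a fine triangle outside $\Omega_k$, on which $v=0$. So (P) follows from (O) with $D=\Omega$.

Applying (P) to the $u_k$ and using the bounded overlap, we get
$$\sum_{\operatorname{dist}(K,\Gamma)\le C_0h}\|w\|_{L^\infty(K)}^2\lesssim Y^2,\qquad\|w\|_\Gamma^2\lesssim hY^2.\tag{5.6}$$

So far the energy of $u_0$ is bounded only by $Y$. Its broken gradient obeys a better bound.

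**Lemma 5.2.** $\|\nabla_hu_0\|\lesssim X$.

*Proof.* Let $d=u_0-u_H=(u-u_H)-w\in V_H$. Its jumps are those of $u_0$. By (5.3), (5.4) and (5.6), summing over all coarse edges $E$,
$$H^{-1}\|d\|_\Gamma^2+H^{-1}\sum_E\|[u_0]\|_{L^2(E)}^2\lesssim X^2+(h/H)Y^2\lesssim X^2.\tag{5.7}$$
Let $v\in V_H$ be the continuous function that vanishes at the coarse vertices on $\Gamma\cup\partial\Omega$ and equals the average of the values of $d$ at every other coarse vertex. Each nodal value of $d-v$ is bounded by the jumps of $d$ at that vertex, plus a trace of $d$ on $\Gamma$ if the vertex lies on $\Gamma$. Scaling and (5.7) give $\|\nabla_h(d-v)\|\lesssim X$. Hence
$$\|\nabla_h(u_0-v)\|\lesssim X.\tag{5.8}$$

Since $v$ vanishes on $\Gamma$, each function $v1_{\omega_k}$ lies in $V_k\cap H_0^1(\Omega)$. By (5.5),
$$a(u_0,v)=v^*Bu=\sum_{k\ge1}a(u_k,v1_{\omega_k}).$$
For $y\in V_h$, define the piecewise constant field $Gy$ by
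$$(Gy,\xi)=(\nabla_hy,\xi)+\tau\sum_e\int_e[y]\cdot\{\bar\xi\}\qquad\text{for all piecewise constant }\xi.$$
Then $\|Gy\|\lesssim\|y\|_{A_0}$, and $a(y,z)=(Gy,\nabla z)$ for $z\in V_h\cap H_0^1(\Omega)$. So the field
$$g=Gu_0-\sum_{k\ge1}1_{\omega_k}Gu_k$$
satisfies $(g,\nabla v)=0$ and $\|g\|\lesssim Y$.

Let $S$ be the union of the fine triangles within distance $(\ell+2)h$ of a coarse edge. Consider a triangle $K\subset\omega_k$ outside $S$. On $K$ and its neighbors, $u_0$ is a single linear function and $u_k=u-u_0$. Therefore $g=2\nabla_hu_0-Gu$ outside $S$.

Since $\nabla v$ is constant on each coarse triangle, $\|\nabla v\|_{L^2(S)}^2\lesssim(h/H)\|\nabla v\|^2$. With (5.4) we obtain
$$|(2\nabla_hu_0-Gu,\nabla v)|\lesssim Y\|\nabla v\|_{L^2(S)}\lesssim X\|\nabla v\|.$$
Thus $|(\nabla_hu_0,\nabla v)|\lesssim X\|\nabla v\|$. Together with (5.8), this gives first $\|\nabla v\|\lesssim X$ and then the lemma. $\square$

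**Lemma 5.3.** $|\operatorname{Im}u^*Bu|\lesssim X^{1/2}Y^{3/2}$.

*Proof.* For tuples in $V_1\times\dots\times V_{N_s}$, write $\mathbf a(\mathbf y,\mathbf v)=\sum_{k\ge1}a(y_k,v_k)$. Let $\mathbf u=(u_k)_{k\ge1}$ and $\mathbf w=(w_k)_{k\ge1}$, where $w_k=w1_{\omega_k}$.

By Lemma 5.2, $\|\nabla_hw\|\lesssim X$. By (5.2) and (5.6), $\sum_k\|w_k\|_{A_0}^2\lesssim Y^2$. Hence (5.1) gives
$$|\operatorname{Im}a(u_0,u_0)|+|\operatorname{Im}\mathbf a(\mathbf w,\mathbf w)|\lesssim XY.\tag{5.9}$$
Without overlap $\mathbf u=\mathbf w$, and (5.5) finishes the proof. In general we must estimate $\operatorname{Im}(\mathbf a(\mathbf u,\mathbf u)-\mathbf a(\mathbf w,\mathbf w))$. We will use that $w$ has the same jumps as $u$ inside each coarse triangle. Consequently, when (O) is applied to $w$ on coarse triangles, at centers with bounded overlap, the bounds sum to $O(X^2)$.

*Step 1: reduction to the overlap.* Let $\mathcal N$ be the space of tuples whose components sum to zero. We choose a basis as follows. Take a fine triangle lying in exactly the subdomains $\Omega_{k_1},\dots,\Omega_{k_p}$, a nodal basis function $\phi$ on it, and $l\in\{2,\dots,p\}$. The corresponding basis element has $\phi$ in position $k_1$ and $-\phi$ in position $k_l$.

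Call the basis elements $\mathbf y_i$. Let $K_i$ be the triangle carrying $\mathbf y_i$, and let $x_i$ be its barycenter. Each $x_i$ is within $\ell h$ of $\Gamma$, and each triangle carries $O(1)$ indices. Define
$$D_{ij}=\mathbf a(\mathbf y_j,\mathbf y_i),\qquad f_i=\mathbf a(\mathbf w,\mathbf y_i),\qquad g_i=\overline{\mathbf a(\mathbf y_i,\mathbf w)}.$$
The matrix $D$ is real. It is uniformly bounded in the Euclidean norm by scaling, and uniformly coercive by (H0) and (P). We have $\mathbf u-\mathbf w\in\mathcal N$, and (5.5) gives $\mathbf a(\mathbf u,\mathbf y)=0$ for all $\mathbf y\in\mathcal N$. So $\mathbf u-\mathbf w$ has coefficient vector $-D^{-1}f$, and
$$\mathbf a(\mathbf u,\mathbf u)=\mathbf a(\mathbf u,\mathbf w)=\mathbf a(\mathbf w,\mathbf w)-g^*D^{-1}f.\tag{5.10}$$

Write $i\sim j$ if $|x_i-x_j|\le2h$, and let $d(i,j)$ be the distance in this graph. We have $D_{ij}=0$ unless $i\sim j$. There are constants $t>0$ and $\varrho\in(0,1)$ with $\|I-tD\|_2\le\varrho$. As in [8], the expansion $D^{-1}=t\sum_{q\ge0}(I-tD)^q$ gives
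$$|(D^{-1})_{ij}|\lesssim\varrho^{\,d(i,j)}.\tag{5.11}$$

*Step 2: values near the coarse vertices.* For a coarse vertex $p\in\Gamma$, let $M_p$ be the supremum of $|w|$ within distance $C_0h$ of $p$. We claim that, for each fixed $C_0$,
$$\sum_pM_p^2\lesssim XY.\tag{5.12}$$
Choose a coarse edge $E\subset\Gamma$ ending at $p$, and a coarse triangle adjacent to $E$. Let $z_1,\dots,z_q$ be the values of $w$, taken from that triangle, at the midpoints of the fine edges in $E$, starting next to $p$. Here $q\gtrsim H/h$, and
$$|z_1|^2\le\frac1q\sum_l|z_l|^2+\sum_l|z_{l+1}-z_l|\,(|z_l|+|z_{l+1}|).$$
Summed over $p$ and $l$, the terms $|z_l|^2$ contribute $O(Y^2)$ by (5.6), and the terms $|z_{l+1}-z_l|^2$ contribute $O(X^2)$ by (O). Hence
$$\sum_p|z_1|^2\lesssim(h/H)Y^2+XY\lesssim XY.$$
The squared oscillations of $u$ near the vertices $p$ sum to $O(X^2)$, by (O) with $D=\Omega$. The same holds for $u_0$, by scaling on the coarse mesh, Lemma 5.2 and (5.7). This proves (5.12).

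*Step 3: one scalar function determines $f$ and $g$.* Let $U_i$ be the closed disc of radius $(\ell+3)h$ about $x_i$. Call $i$ *regular* if $U_i\subset\Omega$ and $U_i$ meets only two coarse triangles. If $i$ is not regular, then $U_i$ meets an edge of $\Gamma$ and a second coarse edge. By shape regularity, $x_i$ is then within $O(h)$ of a coarse vertex on $\Gamma$.

Let $i$ be regular, and let $\mathbf y_i$ have $\phi$ in position $k$ and $-\phi$ in position $k'$. The disc of radius $\ell h$ about $x_i$ meets both $\omega_k$ and $\omega_{k'}$. So the two coarse triangles are $T^+\subset\omega_k$ and $T^-\subset\omega_{k'}$.

Pick values $w_i^\pm$ of $w$ on $T^\pm\cap U_i$, and set $\mu_i=w_i^++w_i^-$. Let $\epsilon_i$ be the sum of the oscillations of $w$ on the parts of $T^+$ and $T^-$ within distance $(\ell+5)h$ of $x_i$. By (O), $\sum_i\epsilon_i^2\lesssim X^2$. On $K_i$ and its neighbors,
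$$w_k-w_{k'}=\mu_i1_{T^+}-w_i^-+O(\epsilon_i).$$
Since $K_i$ has no edge on $\partial\Omega$, we have $a(1,\phi)=a(\phi,1)=0$, so the constant $w_i^-$ drops out. By scaling, $|a(y,\phi)|+|a(\phi,y)|$ is bounded by a constant times the supremum of $|y|$ on $K_i$ and its neighbors. Therefore
$$f_i=\alpha_i\mu_i+O(\epsilon_i),\qquad g_i=\beta_i\mu_i+O(\epsilon_i),$$
where $\alpha_i=a(1_{T^+},\phi)$ and $\beta_i=a(\phi,1_{T^+})$ are real and bounded.

If $j\sim i$ is also regular, then the disc of radius $\ell h$ about $x_j$ lies in $U_i$. So $j$ has the same two coarse triangles as $i$, and $|\mu_i-\mu_j|\le\epsilon_i$.

For the indices that are not regular, set $\mu_i=\alpha_i=\beta_i=0$. For such an $i$, the numbers $f_i$, $g_i$, and $\mu_j$ with $j\sim i$, are $O(M_p)$ for a nearby vertex $p$, provided $C_0$ is large enough. Each vertex serves $O(1)$ indices. By (5.6) and (5.12), we conclude that $\sum_i|\mu_i|^2\lesssim Y^2$ and
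$$\sum_i|f_i-\alpha_i\mu_i|^2+\sum_i|g_i-\beta_i\mu_i|^2+\sum_{i\sim j}|\mu_i-\mu_j|^2\lesssim XY.\tag{5.13}$$

*Step 4: cancellation.* By (5.13) and the boundedness of $D^{-1}$,
$$g^*D^{-1}f=\sum_{i,j}\beta_i(D^{-1})_{ij}\alpha_j\,\bar\mu_i\mu_j+O(X^{1/2}Y^{3/2}).$$
The coefficients in the sum are real, and $\operatorname{Im}(\bar\mu_i\mu_j)=\operatorname{Im}\big(\bar\mu_i(\mu_j-\mu_i)\big)$. A ball of radius $q\ge1$ in the graph contains $O(q^2)$ indices. By (5.11) and the Cauchy–Schwarz inequality, the imaginary part of the sum is therefore bounded by a constant times
$$Y\Big(\sum_{i,j}\varrho^{\,d(i,j)}|\mu_i-\mu_j|^2\Big)^{1/2}.$$
Join each pair at distance $q$ by a shortest path. A given edge of the graph lies on $O(q^4)$ of these paths. Hence
$$\sum_{i,j}\varrho^{\,d(i,j)}|\mu_i-\mu_j|^2\lesssim\sum_{q\ge1}q^5\varrho^{\,q}\sum_{i\sim j}|\mu_i-\mu_j|^2\lesssim XY.$$
Thus $|\operatorname{Im}g^*D^{-1}f|\lesssim X^{1/2}Y^{3/2}$. Combining this with (5.5), (5.9) and (5.10) completes the proof. $\square$

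### 5.3. Iteration counts

**Theorem 5.1.** *Consider the IIPG or NIPG discretization and the two-level decomposition described at the start of this section. Then (H1) holds with $s=\frac12$ and $L\lesssim1$. The conclusions of Theorem 4.1 hold with*
$$m_B,\ m_W\le C\sqrt{H/h},\qquad m_Z\le C\,H/h.$$
*The constant $C$ is independent of $h$, $H$, and the number and shape of the subdomains. In particular, GMRES in the energy inner product, left-preconditioned by the nonsymmetric additive Schwarz method, satisfies*
$$\|B^{-1}r_m\|_{A_0}\le2\exp\big(-c\,m\sqrt{h/H}\big)\,\|B^{-1}r_0\|_{A_0},\qquad c=\frac{\log2}{C}.$$

*Proof.* Lemma 5.1 gives $\gamma_1\lesssim1$, $\kappa\lesssim H/h$ and (4.1). Lemma 5.3, together with the remark on bounded $H/h$ following (5.4), gives (4.2). Now apply Theorem 4.1. $\square$

## References

1. P. F. Antonietti and B. Ayuso, *Schwarz domain decomposition preconditioners for discontinuous Galerkin approximations of elliptic problems: non-overlapping case*, ESAIM: M2AN 41 (2007), 21–54.
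2. O. Axelsson, *Iterative Solution Methods*, Cambridge University Press, 1994.
3. B. Ayuso de Dios, A. T. Barker and P. S. Vassilevski, *A combined preconditioning strategy for nonsymmetric systems*, arXiv:1208.4544.
4. B. Ayuso de Dios and L. Zikatanov, *Uniformly convergent iterative methods for discontinuous Galerkin discretizations*, J. Sci. Comput. 40 (2009).
5. B. Beckermann, S. A. Goreinov and E. E. Tyrtyshnikov, *Some remarks on the Elman estimate for GMRES*, SIAM J. Matrix Anal. Appl. 27 (2005).
6. X.-C. Cai and O. B. Widlund, *Domain decomposition algorithms for indefinite elliptic problems*, SIAM J. Sci. Statist. Comput. 13 (1992).
7. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955.
8. S. Demko, W. F. Moss and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp. 43 (1984).
9. S. C. Eisenstat, H. C. Elman and M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal. 20 (1983).
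10. X. Feng and O. A. Karakashian, *Two-level additive Schwarz methods for a discontinuous Galerkin approximation of second order elliptic problems*, SIAM J. Numer. Anal. 39 (2001).
11. K. G. Ivanov and V. Totik, *Fast decreasing polynomials*, Constr. Approx. 6 (1990).
12. O. A. Karakashian and F. Pascal, *A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems*, SIAM J. Numer. Anal. 41 (2003).
13. G. Lerman and T. Zhang, *When windowed Anderson acceleration converges faster*, arXiv:2610.30073.
14. L. Marcinkowski, T. Rahman, A. Loneland and J. Valdman, *Additive Schwarz preconditioner for the general finite volume element discretization of symmetric elliptic problems*, arXiv:1405.0185.
15. B. Rivière, *Discontinuous Galerkin Methods for Solving Elliptic and Parabolic Equations*, SIAM, 2008.
16. L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp. 54 (1990).
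17. N. Spillane, *Hermitian preconditioning for a class of non-Hermitian linear systems*, arXiv:2304.03546.
18. N. Spillane and D. B. Szyld, *Improved polynomial bounds and acceleration of GMRES by solving a min-max problem on rectangles, and by deflating*, arXiv:2504.05723.
19. G. Starke, *Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems*, Numer. Math. 78 (1997).
20. J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, American Mathematical Society, 1935.
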